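# Log the Sum, Not the Product: An Exponential Lower Bound for Counterfactual Learning from Hamming Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to learn a multi-label classifier from logs that contain an input, a prediction, its Hamming loss and its propensity. The logging policy is unknown. It samples $q$ binary labels independently, each with an input-dependent bias of at most $\beta\le 1/2$. We prove that every learner needs $\exp(\Omega(q\beta^2))$ records in the worst case, on input spaces large enough that inputs rarely repeat. This holds even if a constant prediction gets 99% of the labels right and the learner is asked for only 52%. For finite policy classes we give an estimator that matches the exponent up to a constant factor. We then show that the cost comes from the choice of what to log. If the product of the $q$ label probabilities is replaced by the sum of their reciprocals, polynomially many records suffice. A single bit in place of the propensity also suffices.

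## 1. Introduction

A system that randomizes its predictions usually stores the probability of the prediction it made. This number, the propensity, gives unbiased estimates of other policies' risks without any further access to the system. Swaminathan & Joachims (2015) built Counterfactual Risk Minimization (CRM) on such logs and applied it to structured outputs through their algorithm POEM.

Their running example is multi-label classification with $q$ labels, where the feedback is the number of wrong labels. Importance weights are exponentially large in this example, and they remark that one supervised example is worth about $2^q$ bandit records. Later work on slates suggests that this is far too pessimistic. The Hamming loss is additive, and additive losses can be estimated from polynomially many records (Swaminathan et al., 2017). Those estimators, however, use more of the logging policy than the propensity. We ask whether any learner can obtain the same saving from the logs that CRM uses.

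The answer is no, even for very mild logging policies. Suppose that labels are sampled independently, with probabilities in $[\frac{1-\beta}{2},\frac{1+\beta}{2}]$ that depend on the input in an unknown way, and that $\beta\le1/2$. On large input spaces, choosing between two fixed policies can require $\exp(\Omega(q\beta^2))$ records (Theorem 1). This holds for learners that know the loss is Hamming and have unlimited computation.

We also prove that $O(e^{2q\beta^2})$ records suffice for this choice (Theorem 2). Thus the exponent of CRM, which is of order $q$ here, can be improved to order $q\beta^2$ and no further without changing the log. A small change is enough. Recording the sum of the inverse label probabilities reduces the cost to $O((1+q\beta^2)^3)$, and the same recorded number serves every target policy.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the lower bound, Section 5 gives the estimators, and Section 6 concludes.

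## 2. Related Work

Two lines of work bear on our question. The first refines propensity-weighted learning by implicit exploration (Gabbianelli et al., 2024), logarithmic smoothing (Sakhi et al., 2024) or betting (Ryu et al., 2025). Lower bounds show that large importance weights are costly for unrestricted losses (Wang et al., 2017; Jin et al., 2022). These bounds alter the loss of individual predictions, which the Hamming loss does not permit. They also hold when the logging policy is known, and in that case our problem is easy.

The second line exploits additive losses. The pseudoinverse estimator (Swaminathan et al., 2017), adapted from combinatorial bandits (Cesa-Bianchi & Lugosi, 2012) and refined by Vlassis et al. (2021), has polynomial variance in our setting. It needs the individual label probabilities. We show that no estimator can match it given only their product. To our knowledge, no superpolynomial lower bound was known in this model. Our estimator from sums is a close relative of the pseudoinverse estimator, as we explain in Section 5.

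Exponential lower bounds have recently been proved for partially observed sequential problems with history-dependent logging (Jajoo, 2026; Luo et al., 2026). Our problem has one step and a fully observed input.

The proof borrows three ideas. Drawing the unknown functions independently at each of many inputs follows Robins & Ritov (1997). Building two nearly indistinguishable priors by polynomial approximation or complex analysis is standard in functional estimation (Lepski et al., 1999; Polyanskiy et al., 2017). Signed corrections to a binomial law are Krawtchouk expansions (Roos, 2000).

## 3. Learning Setting: Logged Hamming Feedback

Let $\mathcal X$ be countable, $\mathcal Y=\{-1,1\}^q$ and $0<\beta\le1/2$. A *$\beta$-instance* consists of a distribution on $\mathcal X$, true labels $y^*(x)\in\mathcal Y$, and a stationary logging policy
$$h_0(y\mid x)=\prod_{j=1}^q\frac{1+m_j(x)\,y_j}{2},\qquad |m_j(x)|\le\beta .$$
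The loss is the fraction of wrong labels,
$$\delta(x,y)=\frac12-\frac{\langle y,y^*(x)\rangle}{2q}.$$
A policy $h$ has risk $R(h)=\mathbb E_x\mathbb E_{y\sim h(x)}\,\delta(x,y)$. We write $h_+$ and $h_-$ for the policies that always predict $(1,\dots,1)$ and $(-1,\dots,-1)$.

A *propensity log* consists of $n$ independent records $(x,y,\delta,p)$, where $y\sim h_0(\cdot\mid x)$, $\delta=\delta(x,y)$ and
$$p=\prod_{j=1}^q p_j,\qquad p_j=\frac{1+m_j(x)\,y_j}{2}.$$
A learner is any randomized map from the log to a policy $\hat h$. It may know $q$, $\beta$ and the input distribution, but it knows neither $y^*$ nor $m$. Table 1 compares this log with the alternatives.

**Table 1.** Worst-case sample size for small constant excess risk over $\{h_+,h_-\}$ on $\beta$-instances, for large $q\beta^2$.

| Recorded with $x$ | Sample size | Source |
|---|---|---|
| $y^*$ | $O(1)$ | Hoeffding's inequality |
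| $y,\ \delta,\ p_1,\dots,p_q$ | $\mathrm{poly}(q)$ | Swaminathan et al. (2017) |
| $y,\ \delta,\ \prod_j p_j$ | $\exp(\Theta(q\beta^2))$ | Theorems 1 and 2(a) |
| $y,\ \delta,\ \sum_j 1/p_j$ | $O((1+q\beta^2)^3)$ | Theorem 2(b) |
| $y,\ \delta$, one bit | $O(q^4)$ | Theorem 2(c) |

## 4. Lower Bound: Hiding Labels from the Propensity

**Theorem 1.** *For every $\gamma\in(0,1/4)$ there is $c_\gamma>0$ with the following property. Let $q\ge1$, $0<\beta\le1/2$ and*
$$1\le n\le c_\gamma\exp(c_\gamma q\beta^2).$$
*For every learner from propensity logs of size $n$, there is a $\beta$-instance, with inputs uniform on $\lceil 2(n+1)^2/\gamma\rceil$ points, on which*
$$\min\{R(h_+),R(h_-)\}\le\gamma\qquad\text{and}\qquad \mathbb E\,R(\hat h)\ge\tfrac12-\gamma .$$

**Proof idea.** Divide the labels into two groups by their true value. The better constant policy is determined by which group is larger. If the positions are shuffled, a record reveals only the sum of the predictions in each group and the propensity. We construct a prior on biases under which many fair labels can be added to a group almost undetectably, because a slight change in the prior cancels the noise they add. The cancellation cannot be exact, since importance weighting identifies the risk. It can, however, be exponentially accurate.

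### 4.1 Blocks and signatures

A real-valued propensity can leak information through its low-order digits. We prevent this by placing its logarithm on a lattice.

Let $b=\lceil2/\beta\rceil$, so that $4\le b\le3/\beta$. Since $\theta^2/2-\theta^4/12\le\log\cosh\theta\le\theta^2/2$, the intermediate value theorem gives $\theta\in[1/b,2/b]$ with $\log\cosh\theta=\theta/(2b)$. For an integer $a\ge128$, chosen later, put
$$\mu=\tanh\theta,\qquad L=4ab^2,\qquad g=ab,\qquad \kappa=\frac{L\mu}{2g}=2b\mu .$$
Then $3/(4b)\le\mu\le2/b\le\beta$. Hence $\kappa\in[3/2,4]$. Also $L/g^2=4/a$ and $L\log\cosh\theta=2\theta g$.

A *block of type* $\sigma\in\{0,+1,-1\}$ is a set of $L$ labels, each sampled with mean $\sigma\mu$. Let $z\in\mathbb Z$ be half the sum of its sampled labels. Its *signature* is
$$Z=(z,\ \sigma z-|\sigma|g)\in\mathbb Z^2 .$$
Because $1\pm\mu=e^{\pm\theta}/\cosh\theta$, the block contributes the factor
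$$2^{-L}\exp\big(2\theta(\sigma z-|\sigma|g)\big)\tag{1}$$
to the propensity. The signature of a collection of blocks is the sum of their signatures.

For $\xi=(u,t)\in\mathbb C^2$, define
$$\psi_\sigma(\xi)=\mathbb E\,e^{i(uZ_1+tZ_2)/g}=e^{-i|\sigma|t}(\cos v+i\sigma\mu\sin v)^L,\qquad v=\frac{u+\sigma t}{2g}.\tag{2}$$
Below, $|\xi|$ denotes the maximum norm.

On $\mathbb R^2$ these functions have period lattice containing $(2\pi g\mathbb Z)^2$. A fundamental domain for the latter is $\Omega=\{|u|\le\pi g,\ |u+t|\le\pi g\}$. For real $|v|\le\pi/2$,
$$|\cos v+i\sigma\mu\sin v|^2\le1-\tfrac34\sin^2v\le e^{-3v^2/\pi^2}.$$
It follows that
$$|\psi_0(\xi)\psi_+(\xi)|\le\exp\Big(-\frac{u^2+(u+t)^2}{7a}\Big)\le\exp\Big(-\frac{|\xi|^2}{14a}\Big),\qquad\xi\in\Omega.\tag{3}$$

### 4.2 Cancelling a fair block

Changing the type of a block multiplies the characteristic function by a ratio such as $\psi_+/\psi_0$, and leaves the number of labels unchanged. Adding a fair block multiplies it by $\psi_0$. Near the origin, the second operation can be expressed through the first. Put
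$$\zeta_\pm(\xi)=\frac{\psi_\pm(\xi)-\psi_0(\xi)}{\psi_\pm(\xi)+\psi_0(\xi)},\qquad\rho=\frac1{32},\qquad\rho_0=\frac{\rho}{128},\qquad C_0=1152 .$$

**Lemma 1.** *There is a function $f$, holomorphic on a neighborhood of $\{\zeta\in\mathbb C^2:|\zeta|\le\rho\}$, with $|f(\zeta)|\le C_0|\zeta|^2/a$, such that for $|\xi|\le\rho_0$,*
$$|\zeta(\xi)|\le\rho/16\qquad\text{and}\qquad\psi_0(\xi)\,e^{f(\zeta(\xi))}=1 .$$

*Proof.* For complex $|v|\le1/4$, Taylor expansion gives
$$|\log(\cos v+i\sigma\mu\sin v)-i\sigma\mu v|\le2|v|^2 .$$
In (2) we have $|v|\le|\xi|/g$. So for $|\xi|\le1$,
$$\psi_\sigma(\xi)=\exp\big(i\sigma\kappa u+i|\sigma|(\kappa-1)t+e_\sigma(\xi)\big),\qquad|e_\sigma(\xi)|\le8|\xi|^2/a,$$
with $e_\sigma$ holomorphic. Therefore $\psi_\pm/\psi_0=e^{G_\pm}$, where
$$G(\xi)=iA\xi+E(\xi),\qquad A=\begin{pmatrix}\kappa&\kappa-1\\-\kappa&\kappa-1\end{pmatrix},\qquad|E(\xi)|\le\frac{16|\xi|^2}{a}.$$
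The operator norms of $A$ and $A^{-1}$ are at most $7$ and $2$. By Cauchy's estimate, $E$ is Lipschitz on $\{|\xi|\le1/2\}$ with constant $32/a\le1/4$. In particular, $|G(\xi)|\le8|\xi|$ there.

For $|w|<1/8$, the map $\xi\mapsto(iA)^{-1}(w-E(\xi))$ sends $\{|\xi|\le1/2\}$ into itself and contracts by a factor $1/2$. Its unique fixed point $\Xi(w)$ satisfies $G(\Xi(w))=w$ and $|\Xi(w)|\le4|w|$. As a uniform limit of holomorphic iterates, $\Xi$ is holomorphic.

For $|\zeta|<1/24$ we have $|2\operatorname{artanh}\zeta|\le3|\zeta|<1/8$, where artanh acts coordinatewise. Define
$$f(\zeta)=-e_0\big(\Xi(2\operatorname{artanh}\zeta)\big).$$
Then $|f(\zeta)|\le8(12|\zeta|)^2/a=C_0|\zeta|^2/a$.

If $|\xi|\le\rho_0$, then $\zeta_\pm(\xi)=\tanh(G_\pm(\xi)/2)$, so $|\zeta(\xi)|\le|G(\xi)|\le\rho/16$. Uniqueness of the fixed point gives $\Xi(G(\xi))=\xi$. Hence $f(\zeta(\xi))=-e_0(\xi)$, while $\psi_0=e^{e_0}$. ∎

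### 4.3 Cancelling many fair blocks

We encode mixtures by polynomials in $X_0,X_+,X_-$. A monomial stands for a collection of blocks, with its exponents counting the three types. Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$. This norm is submultiplicative.

Let $\Phi$ map a monomial to the law of its signature, and extend $\Phi$ linearly. Then $\|\Phi(P)\|_1\le\|P\|$. In the scaling of (2), the Fourier transform of $\Phi(P)$ is $P(\psi_0,\psi_+,\psi_-)$, which we abbreviate $P(\psi)$.

**Proposition 1.** *For every $\eta\in(0,1)$ and $\lambda\ge1$ there are an integer $a\ge128$ and constants $C,c>0$, depending only on $\eta$ and $\lambda$, such that the following holds. For all $\beta\in(0,1/2]$ and all integers $N\ge1$ and $0\le k\le\lambda N$, there are real homogeneous polynomials $P$ and $Q$, of degrees $4N$ and $4N+k$, such that*

1. *the coefficients of $P$ are nonnegative and sum to one;*
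2. $\|Q-X_0^kP\|\le\eta$;
3. $\|\Phi(Q)-\Phi(P)\|_1\le Ce^{-cN}$.

*Proof.* Set
$$K=12/\eta,\qquad a=\lceil C_0K^2\lambda\rceil,\qquad J=\lfloor\rho^2N/K^2\rfloor\le N .$$
Expand $e^{kf(\zeta)}=\sum_{\alpha\in\mathbb Z_{\ge0}^2}F_\alpha\zeta^\alpha$. Here $F_0=1$, and we write $j=\alpha_1+\alpha_2$ for the order of $\alpha$. Lemma 1 and Cauchy's estimate give
$$|F_\alpha|\le\exp(Nr^2/K^2)\,r^{-j}\qquad(0<r\le\rho).$$
Taking $r=K\sqrt{j/N}$ when $1\le j\le J$, and $r=\rho$ when $j>J$, yields
$$|F_\alpha|\le(e/K)^j(N/j)^{j/2}\quad(1\le j\le J),\qquad|F_\alpha|\le(e/\rho)^j\quad(j>J).\tag{4}$$

Let $S_\pm=(X_\pm+X_0)/2$ and $D_\pm=(X_\pm-X_0)/2$, and define
$$T_\alpha=D_+^{\alpha_1}S_+^{N-\alpha_1}D_-^{\alpha_2}S_-^{N-\alpha_2},$$
$$P=(X_0X_+)^N\,T_0,\qquad Q=(X_0X_+)^N\,X_0^k\sum_{\alpha_1+\alpha_2\le J}F_\alpha T_\alpha .$$
Claim 1 is immediate. We prove claims 2 and 3 allowing complex coefficients in $Q$. Taking real parts afterwards preserves both.

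**The correction is small.** Let $\epsilon$ be uniform on $\{-1,1\}^N$. Let $X_\epsilon$ be the monomial with one factor $X_+$ for each positive coordinate and one factor $X_0$ for each negative coordinate. For any set $I$ of $l$ coordinates,
$$D_+^lS_+^{N-l}=\mathbb E\Big[X_\epsilon\prod_{i\in I}\epsilon_i\Big].$$
Average this identity over all such $I$. The products $\prod_{i\in I}\epsilon_i$ are orthonormal, so Cauchy–Schwarz gives
$$\|D_+^lS_+^{N-l}\|\le\binom Nl^{-1/2}\le(l/N)^{l/2}.$$
The same bound holds for $D_-$ and $S_-$, so $\|T_\alpha\|\le(j/N)^{j/2}$. There are $j+1\le2^j$ indices of order $j$. By (4),
$$\sum_{1\le\alpha_1+\alpha_2\le J}|F_\alpha|\,\|T_\alpha\|\le\sum_{j\ge1}(2e/K)^j\le4e/K\le\eta.\tag{5}$$
This proves claim 2.

**The Fourier transforms nearly agree.** Put $\Delta=\Phi(Q)-\Phi(P)$. For real $\xi$ with $|\xi|\le\rho_0$, we have $T_\alpha(\psi)=T_0(\psi)\zeta(\xi)^\alpha$. Lemma 1 then gives
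$$\widehat\Delta(\xi)=-P(\psi)\,\psi_0^k\sum_{\alpha_1+\alpha_2>J}F_\alpha\,\zeta(\xi)^\alpha .$$
The first two factors have modulus at most one. By (4),
$$|\widehat\Delta(\xi)|\le\sum_{j>J}(2e/16)^j\le2e^{-(J+1)}\le2\exp(-\rho^2N/K^2).$$

For the rest of $\Omega$, note from (5) that $Q-P$ is $(X_0X_+)^N$ times a polynomial of norm at most $3$. By (3),
$$|\widehat\Delta(\xi)|\le3\exp\big(-N|\xi|^2/(14a)\big).$$
Integrating the two bounds in the inversion formula gives
$$\max_{\mathbb Z^2}|\Delta|\le\frac1{(2\pi g)^2}\int_\Omega|\widehat\Delta|\le\frac{C_1e^{-c_1N}}{g^2},\tag{6}$$
where $C_1,c_1>0$ depend only on $K$ and $a$.

**The signatures concentrate.** Every monomial of $P$ or $Q$ has degree $d\in[4N,(4+\lambda)N]$. Each coordinate of its signature has mean at most $4gd$ in absolute value. Up to a constant, that coordinate is a sum of at most $dL$ independent variables, each with range one. By Hoeffding's inequality, it deviates from its mean by more than $gd$ with probability at most
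$$2e^{-2g^2d/L}=2e^{-ad/2}\le2e^{-N}.$$
Since $\|P\|+\|Q\|\le3$, the measure $|\Delta|$ has mass at most $12e^{-N}$ outside the box of radius $5g(4+\lambda)N$. This box has at most $(11g(4+\lambda)N)^2$ lattice points. With (6),
$$\|\Delta\|_1\le121(4+\lambda)^2N^2\,C_1e^{-c_1N}+12e^{-N}.$$
The factor $g^2$ has cancelled, so claim 3 holds with constants independent of $\beta$. ∎

### 4.4 Proof of Theorem 1

Apply Proposition 1 with $\eta=\gamma^2/14$ and $\lambda=2/\eta$. This fixes $a,C,c$ as functions of $\gamma$. Put
$$d=\lfloor q/L\rfloor,\qquad N=\lfloor\eta d\rfloor,\qquad k=d-8N .$$
Since $L\le36a/\beta^2$, we have $N\ge\eta q\beta^2/(36a)-2$. The hypothesis on $n$ forces $q\beta^2\ge c_\gamma^{-1}\log(1/c_\gamma)$. So for sufficiently small $c_\gamma$,
$$N\ge1\qquad\text{and}\qquad 2nCe^{-cN}\le\gamma/2.\tag{7}$$
Also $0\le k\le d\le\lambda N$. Let $P,Q$ be the resulting polynomials and $\Delta=\Phi(Q)-\Phi(P)$. Split $Q=Q^+-Q^-$ according to the signs of its coefficients. Claim 2 gives $\|Q^-\|\le\eta$ and $\|Q\|\ge1-\eta$.

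**Two priors.** For $\omega\in\{-1,1\}$, generate a pair $(m,y^*)$ as follows.

1. Draw a monomial $U$ from the probability distribution $(Q^++Q^-)/\|Q\|$, and let $s$ be the sign of its coefficient in $Q$. Independently draw a monomial $V$ from $P$.
2. Create the blocks of $U$ with true label $\omega s$, and the blocks of $V$ with true label $-\omega s$. These use $dL$ labels.
3. Give each of the remaining $q-dL$ labels bias zero and an independent uniform true value.
4. Permute all $q$ positions uniformly at random.

The expected fraction of true labels that differ from $\omega$ is at most
$$\frac{\|Q^-\|}{\|Q\|}+\frac{(4N+1)L}{q}\le2\eta+5\eta=7\eta.\tag{8}$$

**One record.** Let $\mathcal L_\omega$ be the law of $(y,\delta,p)$ when $(m,y^*)$ is generated in this way and $y$ is sampled with biases $m$. By step 4, conditionally on $(\sum_jy_j,\delta,p)$, the vector $y$ is uniform among vectors with that sum, for either value of $\omega$. It therefore suffices to compare the laws of this triple.

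Let $Z^+$ and $Z^-$ be the total signatures of the blocks with true label $+1$ and $-1$. By (1), the triple is a fixed function of $(Z^+,Z^-)$ and of the sampled and true values of the labels in step 3. The latter are independent of $(Z^+,Z^-)$, and their law does not depend on $\omega$. For $\omega=1$, the law of $(Z^+,Z^-)$ is
$$\frac{\Phi(Q^+)\otimes\Phi(P)+\Phi(P)\otimes\Phi(Q^-)}{\|Q\|}.$$
For $\omega=-1$, the factors of each product are exchanged. The two laws differ by
$$\frac{\Phi(Q)\otimes\Phi(P)-\Phi(P)\otimes\Phi(Q)}{\|Q\|}=\frac{\Delta\otimes\Phi(P)-\Phi(P)\otimes\Delta}{\|Q\|}.$$
Hence $\mathrm{TV}(\mathcal L_1,\mathcal L_{-1})\le\|\Delta\|_1/\|Q\|\le2Ce^{-cN}$. By (7),
$$\mathrm{TV}(\mathcal L_1^{\otimes n},\mathcal L_{-1}^{\otimes n})\le\gamma/2.\tag{9}$$

**The whole log.** Draw $\omega$ uniformly. Given $\omega$, draw $(m(x),y^*(x))$ independently at each of the $\lceil2(n+1)^2/\gamma\rceil$ inputs. Every outcome is a $\beta$-instance.

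Let $x_1,\dots,x_n$ be the logged inputs, $x_0$ an independent test input, and $\hat y\sim\hat h(x_0)$. These $n+1$ inputs are distinct with probability at least $1-\gamma/4$. Condition on any distinct values for them. Given $\omega$, the logged triples have law $\mathcal L_\omega^{\otimes n}$ and are independent of $y^*(x_0)$. Moreover, $\mathbb E[y_j^*(x_0)\mid\omega]=\omega v_j$ for constants $|v_j|\le1$. By (9), $|\mathbb E[\omega\hat y_j]|\le\gamma/2$. The conditional expected loss is therefore
$$\frac12-\frac1{2q}\sum_jv_j\,\mathbb E[\omega\hat y_j]\ge\frac12-\frac\gamma4 .$$
Averaging over the inputs gives $\mathbb E R(\hat h)\ge1/2-\gamma/2$ under the prior.

By (8) and Markov's inequality, $R(h_\omega)>\gamma$ has prior probability at most $7\eta/\gamma=\gamma/2$. Since risks lie in $[0,1]$,
$$\mathbb E\big[R(\hat h)\,\mathbf 1\{R(h_\omega)\le\gamma\}\big]\ge\tfrac12-\gamma .$$
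So some instance has both $R(h_\omega)\le\gamma$ and $\mathbb E R(\hat h)\ge1/2-\gamma$. ∎

### 4.5 When does the lower bound apply?

The hard logging policies belong to the family used by POEM. Take one-hot inputs, the feature map $x\otimes y$, and weights $\operatorname{artanh}m_j(x)$. They have full support, and the feedback is noiseless. They also have many more parameters than there are records. The theorem does not cover a logging policy from a known low-dimensional family, which the learner could try to fit.

Inputs must rarely repeat. Two independent predictions $y,y'$ at one input satisfy
$$\mathbb E\big[(y-y')(y-y')^\top\big]=2\operatorname{diag}(1-m_j^2).$$
For any $w\in[-1,1]^q$, the observable quantity $(\delta'-\delta)\langle w,y-y'\rangle$ then estimates $\langle w,y^*\rangle/q$ with bias at most $\beta^2$. Simulated logs that replay a training set, including those of Swaminathan & Joachims (2015), thus contain information that a stream of fresh inputs lacks.

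Finally, we have not optimized $c_\gamma$, and the value from the proof is very small. The theorem describes growth in $q\beta^2$ and gives no useful number for a few dozen labels.

## 5. Learning Algorithm: Whitening Weights

Let $\bar h(x)\in[-1,1]^q$ be the mean prediction of a policy $h$, so that
$$R(h)=\frac12-\frac{\mathbb E\langle\bar h(x),y^*(x)\rangle}{2q}.$$
Call a number $W$ computed from a record a *whitening weight* if $\mathbb E[Wyy^\top\mid x]=I$. Since $1-2\delta=\langle y,y^*\rangle/q$, any such weight makes
$$u_h=\frac12-\frac W2\,(1-2\delta)\,\langle\bar h(x),y\rangle\tag{10}$$
an unbiased estimate of $R(h)$, for every $h$ at once.

One whitening weight is $W_\times=2^{-q}/p$, which reweights $y$ to the uniform distribution. In terms of $\tau_j=1/(2p_j)-1$, it equals $\prod_j(1+\tau_j)$. This product corrects all moments of $y$, although (10) needs only the second. For that purpose, the constant term and half of the linear term suffice.

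**Proposition 2.** *The following is a whitening weight:*
$$W_\Sigma=1+\frac12\sum_j\tau_j=1-\frac q2+\frac14\sum_j\frac1{p_j}.$$

*Proof.* Condition on $x$. Direct summation gives $\mathbb E\tau_j=0$ and $\mathbb E[\tau_jy_j]=-m_j$. Thus $\mathbb E[W_\Sigma y_j^2]=1$. For $j\ne l$, independence gives
$$\mathbb E[W_\Sigma\,y_jy_l]=m_jm_l+\tfrac12(-m_jm_l-m_jm_l)=0.\qquad∎$$

The pseudoinverse weight of Swaminathan et al. (2017) for the uniform target policy is $1+\sum_j\tau_j$. It corrects first moments, and each target policy needs its own weight. Halving the sum corrects second moments, which lets one number serve all targets.

**Theorem 2.** *Let $\mathcal H$ be a finite policy class and $\varepsilon,\nu\in(0,1)$. For each log below there is a learner that, on every $\beta$-instance, returns $\hat h\in\mathcal H$ with $R(\hat h)\le\min_{h\in\mathcal H}R(h)+\varepsilon$ with probability at least $1-\nu$, using*
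$$O\big(\mathsf v\,\varepsilon^{-2}\log(2|\mathcal H|/\nu)\big)$$
*records. The implied constant is absolute.*

*(a) For records $(x,y,\delta,p)$, take $\mathsf v=e^{2q\beta^2}$.*

*(b) For records $(x,y,\delta,\sum_j1/p_j)$, take $\mathsf v=(1+q\beta^2)^3$.*

*(c) For records $(x,y,\delta,B)$, where the logger draws $B\in\{-1,1\}$ with conditional mean $W_\Sigma/(1+q\beta)$ given $(x,y)$, take $\mathsf v=q^4$.*

*Proof.* We first show that $\mathrm{Var}(u_h)=O(\mathsf v)$. Condition on $x$, and put $r=\langle\bar h(x),y\rangle$ and $s=\langle y^*(x),y\rangle$. It suffices to bound $\mathbb E(Wrs/q)^2$ uniformly in $x$.

(a) Use $W_\times$, and let $\mathbb E_0$ denote expectation under uniform $y$. Since $\beta\le1/2$,
$$\mathbb E_0W_\times^2=\prod_j\frac{1+m_j^2}{(1-m_j^2)^2}\le e^{4q\beta^2}.$$
Khintchine's inequality gives $\mathbb E_0r^8\le105q^4$ and $\mathbb E_0s^8\le105q^4$. By Hölder's inequality,
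$$\mathbb E(W_\times rs/q)^2=q^{-2}\,\mathbb E_0[W_\times r^2s^2]\le\sqrt{105}\,e^{2q\beta^2}.$$

(b) Use $W_\Sigma$. A sum of $q$ independent centered variables bounded by one has $L^6$ norm $O(\sqrt q)$. The $\tau_j$ are independent and centered, with $|\tau_j|\le2\beta$. The means of $r$ and $s$ are at most $q\beta$ in absolute value. So each of $W_\Sigma$, $r/\sqrt q$ and $s/\sqrt q$ has $L^6$ norm $O(1+\beta\sqrt q)$. Hölder's inequality gives $\mathbb E(W_\Sigma rs/q)^2=O((1+q\beta^2)^3)$.

(c) The bit is well defined because $|W_\Sigma|\le1+q\beta$, and $(1+q\beta)B$ is a whitening weight. The bounds on $r$ and $s$ from (b) give a second moment of $O((1+q\beta)^2(1+q\beta^2)^2)=O(q^4)$.

Now use the median of means (Nemirovsky & Yudin, 1983). Divide the log into $\lceil8\log(2|\mathcal H|/\nu)\rceil$ groups of $O(\mathsf v/\varepsilon^2)$ records. By Chebyshev's inequality, each group mean of $u_h$ is within $\varepsilon/2$ of $R(h)$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, the medians are within $\varepsilon/2$ for all $h\in\mathcal H$ with probability at least $1-\nu$. Return a policy with the smallest median. ∎

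### 5.1 How far can CRM be improved?

**Corollary 1.** *Let $\mathcal X$ be infinite. Let $n^*(q,\beta)$ be the least $n\ge1$ for which some learner from propensity logs has expected excess risk at most $1/10$ over $\{h_+,h_-\}$ on every $\beta$-instance. There are absolute constants $c,C>0$ such that, for all $q\ge1$ and $0<\beta\le1/2$,*
$$c\,e^{cq\beta^2}\le n^*(q,\beta)\le C\,e^{2q\beta^2}.$$
*In particular, $n^*$ is polynomial in $q$ if and only if $\beta=O(\sqrt{(\log q)/q})$.*

*Proof.* Use Theorem 1 with $\gamma=1/10$, and Theorem 2(a) with $\varepsilon=\nu=1/20$. ∎

For comparison, a logged prediction equals that of $h_+$ or $h_-$ with probability at most $2((1+\beta)/2)^q$. Until this happens, the CRM objective is zero for both policies, whatever its hyper-parameters. CRM therefore needs $e^{\Omega(q)}$ records on this class, even for small $\beta$. Corollary 1 shows that a better learner can replace $q$ by $q\beta^2$ in the exponent, and that this is optimal up to a constant factor.

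## 6. Conclusion

For an unknown factored logging policy with constant bias, and inputs that rarely repeat, a supervised example can be worth exponentially many propensity-logged records. In this worst-case sense, the exponential exchange rate suggested by Swaminathan & Joachims (2015) holds even for the Hamming loss, although for $\beta\le1/2$ its base is below $2$.

The proofs also indicate why a sum works better than a product. The logarithm of the propensity has an unknown, input-dependent mean, and an adversary can vary that mean to mask its fluctuations. This is the role of $\kappa-1\ne0$ in Lemma 1. The sum $\sum_j1/p_j$ has mean $2q$ at every input, so it cannot be masked in this way.

The best constant in the exponent remains open, as does its growth when the logging policy approaches a deterministic one.
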